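# Short proofs for geometric partitioning and continuous *k*-centers in a convex polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Behroozi, and Li gave approximation algorithms for dividing a convex polygon among $n$ vehicles so that their communication network is connected wherever each vehicle is in its sub-region. Their factors are 2.77 for unrestricted sub-regions, 5.94 for convex ones, and 7.31 for convex ones of equal area. They also obtained a factor of 1.99 for the continuous $k$-centers problem in a convex polygon with $k\ge 6$. We give short proofs of these four approximation results by simplifying the algorithms. No numerical verification is needed, the running-time bounds are preserved, and the factors improve to 2.5, 5.84, 6.23, and 1.96 respectively.

## 1 Introduction

Consider a fleet of $n\ge2$ vehicles that patrols a convex polygon $C$. Each vehicle moves freely within its own sub-region, and two vehicles can exchange messages when they are at most $r$ apart. We want to choose the sub-regions so that a small $r$ keeps the whole fleet in contact at all times.

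For a tuple of points $\mathbf x=(x_1,\dots,x_n)$, let $G_r(\mathbf x)$ be the graph that joins $i$ to $j$ whenever $\|x_i-x_j\|\le r$. The problem studied by Carlsson, Behroozi, and Li [2] is

$$
\begin{aligned}
\text{minimize } r\quad\text{s.t.}\quad & R_1,\dots,R_n \text{ partition } C \text{ into nonempty sets},\\
& G_r(\mathbf x)\text{ is connected for every }\mathbf x\in R_1\times\dots\times R_n .
\end{aligned}\tag{$*$}
$$

The least $r$ that is feasible for a given partition is its *connectivity radius*. The same paper treats the continuous $k$-centers problem, in which $C$ is to be covered by $k$ disks, centered in $C$, of the smallest possible common radius.

The table compares the guarantees of [2] with those proved here, for a polygon with $m$ edges.

| Problem | Factor in [2] | Factor here | Running time here |
|---|---|---|---|
| $(*)$, convex pieces of equal area | 7.31 (Thm. 8) | 6.23 (Thm. 4) | $O((m+n)\log n)$ |
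| $(*)$, unconstrained | 2.77 (Thm. 12) | 2.5 (Thm. 6) | $O(m+n\log m)$ |
| $k$-centers, $k\ge6$ | 1.99 (Thm. 14) | 1.96 (Thm. 9) | $O(m+k\log m)$ |
| $(*)$, convex pieces | 5.94 (Thm. 15) | 5.84 (Thm. 10) | $O(m+n)$ |

In the last row we also keep the guarantee of [2] that no piece has more than $22/9$ times the average area. Our algorithms are deterministic and accept the same inputs as those of [2]. They are not identical to them, and we make no new claim about the original procedures. The two central results, Theorems 6 and 9, are in Section 3, which uses only Lemmas 1 and 2 from the earlier sections.

### Related work

The factors 2.77, 1.99, and 5.94 are obtained in [2] by fitting a pair of grids into a bounding box of $C$. The proofs rely on numerical plots for $n\le20$, $k\le30$, and $n\le32$ respectively, followed by case analyses that continue in an online supplement. The $k$-centers proof also needs the optimal coverings of a rectangle by five disks. We know of no later simplification.

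For $(*)$, we show that a single grid and two cases are enough. We take from [2] the bounding box, the projection onto $C$, the use of $n-1$ single-point sub-regions, and the arguments behind Lemma 2, Theorem 3(b), and Theorem 5, all of which are proved again below. The recursion in Section 2 and the outline of its analysis are due to Aronov, Carmi, and Katz [1]. Our addition there is a stronger lower bound, which makes the refinement of that recursion in [2] unnecessary.

For $k$-centers we cover $C$ itself, since covering its box can waste half of the disks. One integral then bounds both the optimum and the cost of our covering. The covering is found by averaging over translations, a classical device of Blaschke, Hadwiger, and Fejes Tóth. Gul, Cohen, and Haber [6] review it and make it algorithmic for hexagonal lattices by testing finitely many critical positions; see also the shifting technique of Hochbaum and Maass [7]. Those papers fix the radius and approximate the number of disks.

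Several neighboring problems have different constraints. Du and Xu [4] obtain a factor of 1.8841 when the centers must lie on the boundary of $C$. Xu et al. [9] obtain 2.81 when the centers must form a connected network. Chambers et al. [3] study worst-case connectivity when the regions are given in advance.

### Notational conventions

We write $A=\operatorname{Area}(C)>0$, and $B(z,r)$ for a closed disk. The *width* and *height* of a set are the side lengths of its axis-aligned bounding box. The box of $C$ is $Q$, with width $w$ and height $h$. The vertical chord of $C$ at abscissa $x$ has length $\ell(x)$. This function is concave and continuous on the horizontal range of $C$, and zero outside it. The optimal value (infimum) of the problem under discussion is $r^*$. Running times count real arithmetic operations, square roots, and floors, with the vertices of $C$ given in order.

Whereas [2] aligns the box with a diameter of $C$, we align it with the direction in which $C$ is narrowest. The first assertion below is a classical property of that direction.

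**Lemma 1.** *In $O(m)$ time, $C$ can be positioned so that $w\ge h$ and $C$ contains a segment of length $h$ on the line $x=0$. In this position, let $P$ be a nonempty intersection of $C$ with a closed axis-aligned rectangle. Then the vertical chord of $P$ nearest to $x=0$ has length $\operatorname{height}(P)$, and*

$$\operatorname{width}(P)\cdot\operatorname{height}(P)\le 2\operatorname{Area}(P).\tag{1}$$

*In particular, $h^2\le wh\le 2A$.*

*Proof.* Compute the polygon $C-C$ by merging edge lists, and let $v$ be a point of its boundary nearest to the origin. Since $C-C$ contains $B(0,\|v\|)$, the extent of $C$ in every direction is at least $\|v\|$. A supporting line of $C-C$ at $v$ also supports this disk, so it is perpendicular to $v$. Hence the extent of $C$ in direction $v$ is exactly $\|v\|$. Write $v$ as a difference of two points of $C$, and place both on the line $x=0$.

Now, if $(x,y)\in C$, then $(0,y)\in C$, so $C$ contains the segment between these points. Thus every point of $P$ can slide horizontally, within $P$, onto the vertical chord of $P$ nearest to $x=0$. That chord therefore has full height. Joining it to a leftmost and a rightmost point of $P$ gives two triangles in $P$, possibly degenerate, of total area $\operatorname{width}(P)\operatorname{height}(P)/2$. $\square$

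We keep $C$ in this position throughout.

## 2 Convex sub-regions of equal area

In this section every sub-region must be convex and have area $\alpha=A/n$. We start with lower bounds. The first observation holds for arbitrary partitions.

**Lemma 2.** *If $(R_1,\dots,R_n,r)$ is feasible for $(*)$, then for every $z\in C$ the disk $B(z,r)$ contains an entire sub-region.*

*Proof.* Otherwise, choose $z$ in its own sub-region and a point outside $B(z,r)$ in each of the others. Then $z$ is isolated. $\square$

**Theorem 3.** *Let $r$ be feasible for a partition into convex sub-regions of area $\alpha$. Then*

*(a) $\alpha\le\pi r^2/4$;*

*(b) any part of $C$ of area $\alpha$ that is cut out by two vertical lines has width at most $r$.*

*Proof.* (a) By Lemma 2, the $n$ compact convex sets $K_j=\{z: R_j\subseteq B(z,r)\}$ cover $C$, so some $K_j$ has area at least $\alpha$. By definition, $K_j-\overline{R_j}\subseteq B(0,r)$. The Brunn–Minkowski inequality [8] states that $\sqrt{\operatorname{Area}(X+Y)}\ge\sqrt{\operatorname{Area}(X)}+\sqrt{\operatorname{Area}(Y)}$ for planar convex bodies. It gives $\sqrt\pi\,r\ge2\sqrt\alpha$.

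(b) We may assume $r<w$. As the interval $[s,s+r]$ moves across the horizontal range of $C$, the area $\int_0^r\ell(s+t)\,dt$ is concave in $s$. Lemma 2, applied at a leftmost and a rightmost point of $C$, shows that this area is at least $\alpha$ in both extreme positions. It is therefore at least $\alpha$ in every position, and any wider part has area greater than $\alpha$. $\square$

> **Algorithm 1** (after [1]).
> **Input:** A convex polygon $P$ and a positive integer $j$, initially $C$ and $n$.
> **Output:** A partition of $P$ into $j$ convex pieces of equal area.
>
> 1. If $j=1$, return $P$.
> 2. Cut $P$, perpendicularly to a longest side of its bounding box, into two parts with areas in the ratio $\lfloor j/2\rfloor:\lceil j/2\rceil$.
> 3. Recurse on the parts with these two integers. In the output, assign each cut to one of its two sides.

### 2.1 Analysis of Algorithm 1

**Theorem 4.** *For convex sub-regions of equal area, Algorithm 1 approximates $(*)$ within a factor of $\sqrt{37\pi/3}<6.23$, in $O((m+n)\log n)$ time.*

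*Proof.* Call a piece *thin* if one side of its box is more than six times the other. Consider a piece $P$ whose box has sides $u\ge v$, the side $u$ being cut. Let a child $P'$ have corresponding sides $u',v'$. We claim that

$$\frac16\le\frac{u'}{v'}\le\frac uv.\tag{2}$$

By (1), $u'v\ge\operatorname{Area}(P')\ge\operatorname{Area}(P)/3\ge uv/6$, so $u'\ge u/6\ge v'/6$. Next, shrink $P$ by the factor $u'/u$ toward a point of $P'$ farthest from the cutting line. The image lies in $P'$, so $v'\ge(u'/u)v$. This proves (2).

By (2), a thin child has a thin parent that is long in the same direction. Since $w\ge h$, a thin piece is therefore long horizontally and was produced by vertical cuts alone.

Let $r$ be as in Theorem 3. By part (b), a thin final piece has diameter at most $\sqrt2\,r$. For any other final piece, (1) and part (a) give

$$u^2+v^2\le\left(6+\tfrac16\right)uv\le\tfrac{37}3\,\alpha\le\tfrac{37\pi}{12}\,r^2 .$$

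So all final pieces have diameter at most $D=\sqrt{37\pi/12}\;r$. Their closures cover the connected set $C$, so their intersection graph is connected. The connectivity radius is thus at most $2D$.

Each cut takes time linear in the size of its piece, and each of the $O(\log n)$ levels of recursion has $O(m+n)$ vertices in total. $\square$

## 3 Problem $(*)$ without constraints

We now allow arbitrary sub-regions. The following are convenient forms of Theorems 9 and 11 of [2].

**Theorem 5.** *The optimal value of $(*)$ satisfies $w\le nr^*$ and $wh<4n(r^*)^2$.*

*Proof.* Take a partition with feasible radius $r$, and choose one point in each sub-region, including a leftmost point $x_1$ of $C$. By connectivity, the points can be numbered so that each $x_j$ with $j\ge2$ is within $r$ of an earlier point $x_i$. By Lemma 2, the disks $B_j=B(x_j,r)$ cover $C$. Hence all of $C$ is within $nr$ of $x_1$, and $w\le nr$.

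At most half of $B_1$ lies in $C$. For $j\ge2$, each line parallel to $x_j-x_i$ meets $B_j\setminus B_i$ in length at most $r$, so this set has area at most $2r^2$. Therefore $A\le(\pi/2+2(n-1))r^2$. Letting $r\to r^*$, we get $wh\le2A\le(4n-4+\pi)(r^*)^2<4n(r^*)^2$. $\square$

### 3.1 A single-grid algorithm for problem $(*)$

We station $n-1$ vehicles at fixed points and give the rest of $C$ to the last one. The stations form a grid whose outer rows and columns are $0.7$ of a spacing from the sides of $Q$, rather than half a spacing. These wider margins cost nothing, because $0.7\sqrt2<0.99$.

To move the stations into $C$ we use the nearest-point map $\Pi$ onto $C$. It can be evaluated in $O(\log m)$ time [5], and it satisfies the standard inequality

$$\langle\Pi(z)-\Pi(z'),\,z-z'\rangle\ge\|\Pi(z)-\Pi(z')\|^2 .$$

In particular, $\Pi$ does not increase distances.

Sub-regions must be disjoint, so we perturb $\Pi$ to keep the stations distinct. Fix a map $g(z)=\lambda z+c$, with $0<\lambda\le1$, that sends $Q$ into a triangle spanned by three vertices of $C$. For $0<\varepsilon<1$, put

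$$\Pi_\varepsilon=(1-\varepsilon)\Pi+\varepsilon g .$$

This map sends $Q$ into $C$, does not increase distances, and is within $2\varepsilon w$ of $\Pi$ on $Q$. It is injective because $\langle\Pi_\varepsilon(z)-\Pi_\varepsilon(z'),z-z'\rangle\ge\varepsilon\lambda\|z-z'\|^2$.

> **Algorithm 2.**
> **Input:** A convex polygon $C$ and an integer $n\ge2$.
> **Output:** A partition of $C$ into $n$ sub-regions.
>
> 1. For $q=1,\dots,n-1$, set $p=\lfloor(n-1)/q\rfloor$, $a=w/(p+0.4)$, and $b=h/(q+0.4)$. Set $\rho=\sqrt{a^2+b^2/2}$ if $q=1$, and $\rho=\max\{a,b\}$ otherwise. Keep the choice with the least $\rho$.
> 2. Measuring from the lower left corner of $Q$, take the points $((i-0.3)a,(j-0.3)b)$ for $1\le i\le p$ and $1\le j\le q$. Add $n-1-pq$ distinct points on the bottom side of $Q$.
> 3. Apply $\Pi_\varepsilon$ with $\varepsilon=\rho/(200w)$. Return the $n-1$ images as single-point sub-regions, and the rest of $C$ as $R_n$.

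### 3.2 Analysis of Algorithm 2

**Theorem 6.** *Algorithm 2 approximates $(*)$ within a factor of $2.5$, in $O(m+n\log m)$ time.*

*Proof.* Neighboring grid points are at most $\rho$ apart, and so are their images. Every $z\in C$ is within $0.7\sqrt{a^2+b^2}\le0.7\sqrt2\,\rho<0.99\rho$ of a grid point. Since $\Pi(z)=z$, it is within $0.99\rho+2\varepsilon w=\rho$ of that point's image. The connectivity radius is therefore at most $\rho$.

Scale so that $r^*=1$. Then $w\le n$ and $wh<4n$, and it suffices to find one $q$ with $\rho\le2.5$.

- If $h<4$, take $q=1$. Then $a\le n/(n-0.6)\le10/7$ and $b<20/7$, so $\rho^2<300/49<2.5^2$.
- If $h\ge4$, take $q=\lfloor h/2\rfloor\ge2$. The integer $\lfloor w/2\rfloor q$ is at most $wh/4<n$, so $p\ge\lfloor w/2\rfloor\ge2$. Hence $w<2p+2\le2.5(p+0.4)$, and likewise $h<2q+2\le2.5(q+0.4)$. Thus $\rho<2.5$.

Positioning $C$ takes $O(m)$ time, Steps 1 and 2 take $O(n)$, and Step 3 takes $O(n\log m)$. $\square$

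### 3.3 A strip algorithm for the continuous $k$-centers problem

We turn to the problem

$$\underset{x_1,\dots,x_k\in C}{\text{minimize}}\ \ \max_{z\in C}\ \min_i\|z-x_i\|.\tag{$**$}$$

The plan is to cut $C$ into vertical strips and cover each with a stack of rectangles of height $b$. Both the lower bound and the construction are governed by

$$L(b)=\int_{\mathbb R}\left\lceil\frac{\ell(x)}b\right\rceil dx .$$

This function is nonincreasing, and it is constant for $b\ge h$.

**Lemma 7.** *If $k$ disks of diameter $\delta$ cover $C$, then $L(\delta)\le k\delta$ and $h/\sqrt k\le\sqrt{\pi/2}\;\delta$.*

*Proof.* The vertical line at $x$ meets at least $\lceil\ell(x)/\delta\rceil$ of the disks, and each disk meets this line for an interval of values $x$ of length $\delta$. Integrating over $x$ gives the first bound. The second follows from $h^2\le2A\le2k\pi\delta^2/4$. $\square$

**Lemma 8.** *For any $a,b>0$, the polygon $C$ can be covered by fewer than $L(b)/a+\lceil h/b\rceil$ rectangles of width $a$ and height $b$.*

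*Proof.* Put $q=\lceil h/b\rceil$. For $t=0,\dots,q-1$, let $I_t$ be the interior of $\{x:\ell(x)>tb\}$. By concavity these sets are nonempty open intervals, and their lengths sum to $L(b)$.

Cut the plane into open strips along the lines $x\in\theta+a\mathbb Z$. By Lemma 1, the height $H$ of the part of $C$ in a strip is the supremum of $\ell$ over that strip. So this part is covered by a stack of $\lceil H/b\rceil$ closed rectangles, and $\lceil H/b\rceil$ is exactly the number of intervals $I_t$ that the strip meets. The union of the stacks is closed, so it covers all of $C$.

Each $I_t$ meets one more strip than it meets cutting lines. The number of rectangles is therefore $q+f(\theta)$, where

$$f(\theta)=\sum_{t=0}^{q-1}\#\bigl(I_t\cap(\theta+a\mathbb Z)\bigr).$$

The mean of $f$ over a period is $L(b)/a$.

Start from a minimizer of $f$, and slide the lines to the right, if necessary, until one first lies on a left endpoint of some $I_t$. No line has entered an interval, so $f$ is still minimal. Every sufficiently small further shift increases $f$. Hence the minimum is strictly below the mean, and it is attained by taking $\theta$ to be one of the $q$ left endpoints. $\square$

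> **Algorithm 3.**
> **Input:** A convex polygon $C$ and an integer $k\ge6$.
> **Output:** $k$ centers in $C$.
>
> 1. List the heights $b=\min\{h,\ (5/4)^i\,h/\sqrt k\}$ for $i=0,1,\dots$, stopping when $b=h$. For each, set $a=3L(b)/(2k)$. Keep the pair with the least $a^2+b^2$.
> 2. Cover $C$ by $a\times b$ rectangles as in Lemma 8.
> 3. Return the projections of their centers onto $C$, adding arbitrary points of $C$ if there are fewer than $k$.

### 3.4 Analysis of Algorithm 3

**Theorem 9.** *For $k\ge6$, Algorithm 3 approximates $(**)$ within a factor of $\sqrt{9/4+\pi/2}<1.96$, in $O(m+k\log m)$ time.*

*Proof.* Every listed height satisfies

$$q=\lceil h/b\rceil\le\lceil\sqrt k\,\rceil\le k/3+1,$$

because $\lceil\sqrt k\,\rceil=3$ for $6\le k\le9$, and $\sqrt k\le k/3$ for $k\ge9$. Lemma 8 thus uses fewer than $2k/3+k/3+1$ rectangles, that is, at most $k$. Projection onto $C$ does not increase distances to points of $C$, so the covering radius is at most $\frac12\sqrt{a^2+b^2}$.

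Put $\delta=2r^*$, and consider the smallest listed height with $b\ge\min\{\delta,h\}$. If it is first in the list, then $b\le\sqrt{\pi/2}\,\delta$ by Lemma 7. Otherwise its predecessor is below $\delta$, and $b<\frac54\delta<\sqrt{\pi/2}\,\delta$. Moreover $L(b)\le L(\delta)\le k\delta$, so $a\le\frac32\delta$. For this pair, and hence for the pair that the algorithm keeps,

$$\tfrac12\sqrt{a^2+b^2}\le\sqrt{\tfrac94+\tfrac\pi2}\;r^* .$$

For the running time, tabulate the piecewise linear function $\ell$ in $O(m)$ time. Each $I_t$ can then be found by binary search, so Step 1 takes $O(\sqrt k\log k\log m)$ time. Evaluating $f$ at the $q$ left endpoints takes $O(q^2)=O(k)$ time. There are at most $k$ stacks, and each is located in $O(\log m)$ time from the chord given by Lemma 1. Each projection also takes $O(\log m)$ time. $\square$

## 4 Problem $(*)$ with convex sub-regions

Finally, we require convexity but let the areas differ. A single grid again suffices, and its cells now determine the sub-regions.

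> **Algorithm 4.**
> **Input:** A convex polygon $C$ and an integer $n\ge2$.
> **Output:** A partition of $C$ into $n$ convex sub-regions.
>
> 1. For $q=1,\dots,n$, set $p=\lfloor n/q\rfloor$, $a=w/p$, and $b=h/q$. Set $\rho^2=4a^2+b^2$ if $q=1$, and $\rho^2=\max\{4a^2+b^2,\ a^2+4b^2\}$ otherwise. Among the choices with $pq\ge9n/11$, keep the one with the least $\rho$.
> 2. Divide $Q$ into $p$ columns and $q$ rows of closed $a\times b$ cells. List the cells that meet the interior of $C$, and assign each point of $C$ to the first listed cell containing it.
> 3. If this gives fewer than $n$ pieces, subdivide one of them by parallel lines.

**Theorem 10.** *In $O(m+n)$ time, Algorithm 4 produces convex sub-regions of area at most $\frac{22}9A/n$. Their connectivity radius is at most $\sqrt{34}<5.84$ times the optimum of $(*)$, with or without the convexity constraint.*

*Proof.* The listed cells are closed and cover the interior of $C$, so they cover $C$. Deleting a side or a corner from a cell leaves a convex set, so every piece is an intersection of convex sets. Its area is at most $wh/(pq)\le\frac{22}9A/n$.

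Any two listed cells can be joined by a segment in the interior of $C$ that avoids the grid vertices. They are therefore linked by a chain of listed cells in which consecutive cells share a side. Two points in the same cell, or in cells sharing a side, are at most $\rho$ apart. Hence the connectivity radius is at most $\rho$.

Scale so that the unconstrained optimum is 1; the constrained optimum is at least as large. By Theorem 5, $w\le n$ and $h^2\le wh<4n$. We exhibit an admissible $q$ with $\rho^2\le34$.

- If $h^2\le32$, take $q=1$. Then $a\le\min\{1,4/h\}$. So $\rho^2\le20$ when $h\le4$, and $\rho^2\le64/h^2+h^2\le34$ otherwise.
- If $h^2>32$, then $n\ge9$. Take $q=\max\{3,\lfloor h/2\rfloor\}$. Then $q^2\le n$, so $p\ge q\ge3$ and
$$\frac n{pq}\le1+\frac{q-1}{q^2}\le\frac{11}9 .$$
Thus $q$ is admissible and $ab<44/9$. The choice of $q$ gives $\sqrt{32}/3<b<8/3$, whence $a<44/(3\sqrt{32})<8/3$. Consequently
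$$\rho^2=4\max\{a,b\}^2+\min\{a,b\}^2\le4\left(\tfrac83\right)^2+ab<\tfrac{300}9<34 .$$

Step 1 takes $O(n)$ time. Tracing the boundary of $C$ through the grid, listing the pieces, and making the extra cuts take $O(m+n)$ time. $\square$

## 5 Conclusions

We have recovered the four approximation results of [2], with smaller factors and with proofs that can be checked by hand. For $k$-centers, the simplification comes from comparing our covering with the optimal one along vertical chords, so that long thin polygons and round ones are handled by the same argument. The constants were chosen to keep the proofs short, and we do not claim that they are optimal. It would be interesting to know whether a version of Lemma 7 that accounts for connectivity gives better factors for $(*)$.

## References

[1] B. Aronov, P. Carmi, and M. J. Katz. Minimum-cost load-balancing partitions. *Algorithmica*, 54(3):318–336, 2009.

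[2] J. G. Carlsson, M. Behroozi, and X. Li. Geometric partitioning and robust ad-hoc network design. *Annals of Operations Research*, 238:41–68, 2016.

[3] E. Chambers, A. Erickson, S. P. Fekete, J. Lenchner, J. Sember, V. Srinivasan, U. Stege, S. Stolpner, C. Weibel, and S. Whitesides. Connectivity graphs of uncertainty regions. arXiv:1009.3469.

[4] H. Du and Y. Xu. An approximation algorithm for $k$-center problem on a convex polygon. *Journal of Combinatorial Optimization*, 27(3):504–518, 2014.

[5] H. Edelsbrunner. Computing the extreme distances between two convex polygons. *Journal of Algorithms*, 6(2):213–224, 1985.

[6] S. Gul, R. Cohen, and S. Haber. Efficient covering of convex domains by congruent discs. arXiv:2108.00707, 2021.

[7] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

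[8] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[9] Y. Xu, J. Peng, W. Wang, and B. Zhu. The connected disk covering problem. *Journal of Combinatorial Optimization*, 2018. doi:10.1007/s10878-017-0195-0.
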